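# Reiter's Default Logic as an Exact Limit of Dempster's Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

*This paper determines how many independent sources of evidence are needed to obtain default logic as a limit of Dempster's Rule. For a closed default theory with $m$ defaults and consistent facts we construct, using auxiliary symbols, $2^m-1$ sources whose limits are exactly Reiter's extensions, provided there is at least one. The same number suffices for Łukaszewicz's extensions. No algorithm can manage with fewer on all first order theories, even on normal theories of linear size with a unique extension. This corrects and strengthens a theorem of Wilson, which claimed that $m$ sources give a modified version of the logic. For propositional theories we identify the collapses of complexity classes that are equivalent to the existence of an exact polynomial-time construction.*

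## 1. Introduction

A default rule looks like a numerical rule whose reliability is very high but unspecified. To make this precise one can treat rules as independent sources of evidence, combine them by Dempster's Rule, and let the reliabilities tend to 1. If every Belief tends to 0 or 1, the formulae whose Belief tends to 1 form a *B-extension*. The main theorem of [Wilson, 90] (Theorem 9, with Theorem 8 for normal defaults) states that, with one source per default, the B-extensions are the *M-extensions*, a variant of the extensions of [Reiter, 80].

Later limit theorems concern other logics. [Wilson, 93] treats a new, cumulative default logic. [Lang, 94] and [Dupin de Saint-Cyr et al., 94] treat consistent subsets of a set of formulae, and [Benferhat et al., 00] treat conditional systems such as P and Z. Stable models are limits of the distributions of [Lee and Wang, 16], but stability is built into those distributions. Similarly [Berzati et al., 02] recover Reiter's extensions in an assumption-based system by imposing extra conditions on sets of assumptions.

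The closest work in technique is [Liberatore, 04], which translates propositional default logics into normal default logic. We take three ideas from it: simulating defaults in a renamed vocabulary, running satisfiability tests in separate vocabularies, and falling back on a known extension when a simulation fails. That paper also gives an exponential translation starting from the list of all extensions. In first order logic this list cannot be computed.

This paper shows that Wilson's Theorems 8 and 9 fail as stated, but that an exact limit theorem holds for Reiter's logic itself. For theories with $m$ closed defaults, consistent facts and at least one extension, **$2^m-1$ sources suffice (Theorem 2), and in first order logic every algorithm needs that many in the worst case (Theorem 4).** The lower bound uses no complexity assumption. Dempster's Rule and the definition of B-extension are left unchanged.

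Section 2 sets out the framework. Section 3 gives the counterexample and the representations, including one with $m$ sources whose only possible spurious limit is the closure of the facts. Section 4 proves the lower bound, and Section 5 deals with polynomial-time representations of propositional theories.

## 2. Sources of Evidence

Let $L$ be the set of closed formulae of a first order language; propositional languages are a special case. Equality, if wanted, is an ordinary predicate whose axioms are among the facts. Write $[n]$ for $\{1,\dots,n\}$ and $\mathrm{Th}$ for logical closure. For a set $J$ of inference rules $a/c$, let $\mathrm{Th}^J(U)$ be the least logically closed superset of $U$ that contains $c$ whenever it contains $a$ and $a/c\in J$.

### 2.1 Source Systems and their Limits

A *source system* has a language $L'\supseteq L$, facts $W'\subseteq L'$, a finite set $J_0$ of certain inference rules, and $N$ sources, the $j$th of which asserts a finite set of inference rules. For $\sigma\subseteq[N]$, let $J_\sigma$ consist of $J_0$ and the rules asserted by the sources in $\sigma$, and put
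$$K'_\sigma=\mathrm{Th}^{J_\sigma}(W'),\qquad K_\sigma=K'_\sigma\cap L.$$
Call $\sigma$ *consistent* if $\bot\notin K_\sigma$. We require $\emptyset$ to be consistent.

This is the format of [Wilson, 90, 3.3.2], except that we allow auxiliary facts and certain rules. The latter are only a convenience: in all our constructions, moving $J_0$ into every source changes no $K_\sigma$.

Given reliabilities $\alpha_j\in[0,1)$, put $w_j=\alpha_j/(1-\alpha_j)$. Dempster's Rule gives inconsistent sets probability 0, and each consistent $\sigma$ a probability $\mathrm P(\sigma)$ proportional to $\prod_{j\in\sigma}w_j$. The Belief $\mathrm{Bel}(p)$ is the probability that $p\in K'_\sigma$.

**Definition:** $E\subseteq L$ is a *B-extension* if there are monotonic reliabilities $\alpha_j(x)$, tending to 1 as $x\to\infty$, such that $\mathrm{Bel}(p)$ tends to 1 for $p\in E$ and to 0 for $p\in L\setminus E$, uniformly in $p$.

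The following lemma is essentially Theorem 7 of [Wilson, 90]. Its proof does not depend on how the sets $K_\sigma$ are produced.

**Lemma 1:** The B-extensions are the sets $K_\sigma$ with $\sigma$ maximal consistent. More precisely:

(a) If $\sigma$ is maximal consistent, the reliabilities can be chosen so that $\mathrm P(\sigma)\to1$.

(b) If some reliabilities give the B-extension $E$, there is a maximal consistent $\sigma$ with $K_\sigma=E$ and $\mathrm P(\sigma)\ge2^{-N}$ for arbitrarily large $x$.

*Proof:* (a) Take $w_j=x^{N+1}$ for $j\in\sigma$ and $w_j=x$ otherwise. Any other consistent $\tau$ omits a member of $\sigma$, so $\mathrm P(\tau)/\mathrm P(\sigma)\le1/x$.

(b) Some $\sigma$ has $\mathrm P(\sigma)\ge2^{-N}$ for arbitrarily large $x$. It is maximal consistent, since a consistent $\tau\supsetneq\sigma$ would give $\mathrm P(\sigma)/\mathrm P(\tau)\to0$. At these values of $x$ we have $\mathrm{Bel}(p)\ge2^{-N}$ for $p\in K_\sigma$, and $\mathrm{Bel}(p)\le1-2^{-N}$ for $p\in L\setminus K_\sigma$. Hence $E=K_\sigma$. ∎

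### 2.2 Disjoint Vocabularies

**Lemma 2:** Let $U_1,\dots,U_k$ be consistent sets in languages with pairwise disjoint non-logical symbols. Their union is consistent, and a formula of the $j$th language follows from the union only if it follows from $U_j$.

*Proof:* Take a model of each $U_j$ and form the product of the domains. Interpret the predicates of the $j$th language through the $j$th coordinate. Let its function symbols, including constants, act as given in that coordinate and return fixed values in the others. The $j$th projection is onto and preserves the truth values of atomic formulae of the $j$th language, hence by induction those of all its formulae. So the product satisfies every $U_j$. If $U_j\nvdash p$, apply this with $U_j\cup\{\neg p\}$ in place of $U_j$. ∎

## 3. Default Rules

Throughout, $\Delta=(D,W)$ has a consistent set of facts $W\subseteq L$ and closed defaults $a_i:b_i/c_i$, $i\in[m]$, where $m\ge1$. It is *normal* if $b_i=c_i$ for all $i$.

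### 3.1 Three Kinds of Extension

For $F\subseteq[m]$ put $T_F=\mathrm{Th}(W\cup\{c_i:i\in F\})$. Call $F$ *grounded* if it can be ordered so that, for each $i\in F$, $a_i$ follows from $W$ and the $c_j$ with $j$ earlier than $i$. Call it *successful* if $\neg b_i\notin T_F$ for all $i\in F$. Subsets of successful sets are successful, and $T_F$ is consistent when $F$ is successful.

For $\gamma\subseteq[m]$ let $\mathrm{Th}^\gamma(W)$ be the closure of $W$ under the rules $a_i/c_i$, $i\in\gamma$, and let
$$A(\gamma)=\{i\in\gamma:a_i\in\mathrm{Th}^\gamma(W)\}$$
index the rules actually applied. The set $A(\gamma)$ is grounded and increases with $\gamma$, and $\mathrm{Th}^\gamma(W)=T_{A(\gamma)}$.

**Definition:**

(i) $E$ is a *(Reiter) extension* if $E=\mathrm{Th}^\gamma(W)$ for $\gamma=\{i:\neg b_i\notin E\}$.

(ii) $E$ is a *modified extension* if $E=T_F$ for a maximal grounded successful set $F$.

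(iii) $E$ is an *M-extension* if it is maximal among the theories $T_F$ with $F$ grounded and successful.

Here (i) restates Reiter's fixed point definition, and (ii) is the usual operational form of the definition of [Łukaszewicz, 88] (see [Liberatore, 07]). The theories in (iii) are the sets $\mathrm{Th}^\gamma(W)$ containing no $\neg b_i$ with $i\in\gamma$ (take $\gamma=F$, or $F=A(\gamma)$), so (iii) is Wilson's definition.

Wilson identifies (ii) and (iii), but the M-extensions are just the maximal modified extensions. For instance, with no facts, the defaults $\top:v/u$ and $\top:u\wedge\neg v/u\wedge\neg v$ have the nested modified extensions $\mathrm{Th}(u)$ and $\mathrm{Th}(u\wedge\neg v)$. For normal theories all three notions agree, since (i) and (ii) do [Łukaszewicz, 88] and no extension properly contains another [Reiter, 80].

A source system is *exact* for a kind of extension if its B-extensions are precisely the extensions of $\Delta$ of that kind.

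### Example

Take $W=\emptyset$ and the normal defaults $\top:u/u$ and $u\vee v:\neg u/\neg u$, the standard example of the failure of cumulativity [Makinson, 89]. The only extension of any kind is $\mathrm{Th}(u)$.

Both of Wilson's representations give $K_{\{1\}}=\mathrm{Th}(u)$ and $K_{\{2\}}=\mathrm{Th}(\emptyset)$, with $\{1,2\}$ inconsistent. By Lemma 1, $\mathrm{Th}(\emptyset)$ is a B-extension, contrary to his Theorems 8 and 9. The second source discredits the first although it cannot fire without it. Adding the default $\top:t/t$, for a new atom $t$, shows that a spurious B-extension can also differ from $\mathrm{Th}(W)$.

### 3.2 Checking a Set of Defaults

We treat the first two kinds of extension together, by means of the following definitions.

| | $\gamma$ is *refuted* if | $i$ is *blocked* by $\gamma$ if |
|---|---|---|
| Reiter | $\neg b_i\in\mathrm{Th}^\gamma(W)$ for some $i\in\gamma$ | $\neg b_i\in\mathrm{Th}^\gamma(W)$ |
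| Modified | $A(\gamma)$ is not successful | $a_i\in\mathrm{Th}^\gamma(W)$ and $A(\gamma)\cup\{i\}$ is not successful |

Call $\gamma$ *accepted* if it is not refuted and blocks every $i\notin\gamma$. The empty set is never refuted. If $\gamma$ is not refuted then $A(\gamma)$ is successful, so $\mathrm{Th}^\gamma(W)$ is consistent.

**Lemma 3:** For either kind, the extensions are the sets $\mathrm{Th}^\gamma(W)$ with $\gamma$ accepted, and every proper superset of an accepted set is refuted.

*Proof:* In Reiter's case, acceptance says that $\gamma=\{i:\neg b_i\notin\mathrm{Th}^\gamma(W)\}$, which gives the first claim.

In the modified case, let $\gamma$ be accepted, so that $F=A(\gamma)$ is grounded and successful. Suppose $F'\supsetneq F$ is also grounded and successful, and let $i$ be the first member of $F'\setminus F$ in a grounding order of $F'$. Then $a_i\in T_F$, so $i\notin\gamma$, since otherwise $i\in A(\gamma)$. But $F\cup\{i\}$ is successful, so $i$ is not blocked, a contradiction.

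Conversely, let $F$ be maximal grounded successful and put $\gamma=F\cup\{i:a_i\notin T_F\}$. Then $\mathrm{Th}^\gamma(W)=T_F$ and $A(\gamma)=F$. For $i\notin\gamma$ the set $F\cup\{i\}$ is grounded, hence not successful. So $\gamma$ is accepted.

Finally let $\gamma$ be accepted, $\delta\supseteq\gamma$ and $i\in\delta\setminus\gamma$, so that $\gamma$ blocks $i$. In Reiter's case $\neg b_i\in\mathrm{Th}^\delta(W)$. In the modified case $A(\delta)$ contains the unsuccessful set $A(\gamma)\cup\{i\}$. Either way $\delta$ is refuted. ∎

Refutation and blocking are both witnessed by derivations, so inference rules can detect them. A *checker* has its own copy $L^*$ of $L$, with all non-logical symbols renamed, the corresponding copy $W^*$ of the facts, and new atoms $q_i,f_i,d_i,\mathit{ok}$. Its rules are, for all $i,j\in[m]$,
$$\frac{q_i\wedge a_i^*}{f_i\wedge c_i^*},\qquad\frac{q_i}{d_i},\qquad\frac{d_1\wedge\dots\wedge d_m}{\mathit{ok}},\qquad\frac{\mathit{ok}\wedge f_i}{c_i},$$
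together with
$$\frac{q_i\wedge\neg b_i^*}{\bot},\qquad\frac{\neg b_i^*}{d_i}$$
in Reiter's case, and
$$\frac{f_i\wedge\neg b_i^*}{\bot},\qquad\frac{a_i^*\wedge(c_i\to\neg b_i)^*}{d_i},\qquad\frac{a_i^*\wedge f_j\wedge(c_i\to\neg b_j)^*}{d_i}$$
in the modified case.

**Lemma 4:** Close $W\cup W^*\cup\{q_i:i\in\gamma\}$ under the rules of a checker. If $\gamma$ is refuted the result is inconsistent. Otherwise it is the consistent theory $\mathrm{Th}(O\cup S)$, where $S$ uses only the checker's own symbols, and

- if $\gamma$ is accepted then $S\vdash\mathit{ok}$ and $O=\mathrm{Th}^\gamma(W)$;
- if $\gamma$ is not accepted then $S\nvdash\mathit{ok}$ and $O=\mathrm{Th}(W)$.

*Proof:* The first rule yields $\mathrm{Th}^\gamma(W)^*$ and the atoms $f_i$, $i\in A(\gamma)$. If $\gamma$ is refuted, a rule with conclusion $\bot$ then applies.

Otherwise let $S$ consist of these formulae, the $q_i$ with $i\in\gamma$, the $d_i$ with $i$ in $\gamma$ or blocked by $\gamma$, and $\mathit{ok}$ if $\gamma$ is accepted. The last rule in Reiter's case, and the last two in the modified case, express exactly that $i$ is blocked. So everything in $O\cup S$ is derivable.

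Now apply Lemma 2 to $L$, $L^*$ and the new atoms. It shows that $O\cup S$ is consistent, that a starred formula follows from it only if it lies in $\mathrm{Th}^\gamma(W)^*$, and that a new atom follows only if it is listed in $S$. Hence no rule yields $\bot$, and every rule whose premise follows from $O\cup S$ has its conclusion in $\mathrm{Th}(O\cup S)$. ∎

No premise of a checker mentions a symbol from outside it. Suppose several components with this property and with disjoint symbols are run together, and that what they add in $L$ is jointly consistent with $W$. By Lemma 2 the union of their separate results is consistent, and its logical closure is closed under all their rules. So the components can be analysed separately, as they will be below.

### 3.3 Representation of Default Theories

#### 3.3.1 One Source for Each Default

With Wilson's number of sources, the error can be confined to a single recognisable limit.

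**Theorem 1:** For Reiter extensions, and likewise for modified extensions, there is a system of $m$ sources in which every B-extension is either an extension or $\mathrm{Th}(W)$. The extensions are precisely the B-extensions that can be obtained with $\mathrm{Bel}(\mathit{ok})\to1$.

*Proof:* Take the facts $W\cup W^*$, let $J_0$ be the rules of one checker, and let source $i$ assert $\top/q_i$. By Lemma 4 the consistent sets are the unrefuted ones. An accepted $\gamma$ is maximal consistent by Lemma 3, and has $K_\gamma=\mathrm{Th}^\gamma(W)$ and $\mathit{ok}\in K'_\gamma$. Any other consistent $\gamma$ has $K_\gamma=\mathrm{Th}(W)$ and $\mathit{ok}\notin K'_\gamma$. Now apply both parts of Lemma 1. ∎

#### 3.3.2 Exact Representation

To remove the spurious limit we must prevent sources that contribute nothing from excluding sources that do.

**Theorem 2:** For Reiter extensions, and likewise for modified extensions, there is a system of $2^m-1$ sources with the following properties. Its rules are computed from $D$ alone, and its facts are $W$ and renamed copies of $W$.

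(a) If $\Delta$ has an extension of the given kind, the system is exact. Otherwise its only B-extension is $\mathrm{Th}(W)$.

(b) In Reiter's case, if $\Delta$ has an extension and all sources have the same reliability $\alpha$, then for every $p\in L$
$$\lim_{\alpha\to1}\mathrm{Bel}(p)=\frac{\text{number of extensions containing }p}{\text{number of extensions}}.$$

Modified extensions always exist. For Reiter extensions the proviso in (a) is unavoidable, since every source system has a B-extension.

*Proof:* There is one source for each non-empty $\gamma\subseteq[m]$. It has a checker of its own, whose final atom we write $\mathit{ok}_\gamma$. It asserts

- the rules of this checker;
- the rules $\top/q_i$, $i\in\gamma$, for this checker's atoms $q_i$;
- the rules $\mathit{ok}_\gamma\wedge\mathit{ok}_\delta/\bot$ for all non-empty $\delta\ne\gamma$.

Let $\sigma$ be a set of sources. By Lemma 4 it is inconsistent if it has a refuted member or two accepted members. Otherwise at most one checker derives its final atom, and no other checker adds anything in $L$, so $\sigma$ is consistent. In that case $K_\sigma=\mathrm{Th}^\gamma(W)$ if $\sigma$ has an accepted member $\gamma$, and $K_\sigma=\mathrm{Th}(W)$ if it has none.

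Let $\mathcal A$ be the set of accepted sources, and $\mathcal U$ the set of sources that are neither accepted nor refuted.

Suppose $\mathcal A\ne\emptyset$. The maximal consistent sets are the $\mathcal U\cup\{\gamma\}$ with $\gamma\in\mathcal A$. By Lemma 3 the empty set is not accepted, so $\mathcal A$ contains all accepted sets. Lemmas 1 and 3 now give (a).

Suppose $\mathcal A=\emptyset$. Then $K_\sigma=\mathrm{Th}(W)$ for every consistent $\sigma$. Either the empty set is accepted, and $\mathrm{Th}(W)$ is the only extension, or there is no extension. This gives (a) and (b) in this case.

It remains to prove (b) when $\mathcal A\neq\emptyset$. The sources in $\mathcal U$ contribute a common factor, which cancels, so a given $\gamma\in\mathcal A$ belongs to $\sigma$ with probability
$$\frac{w_\gamma}{1+\sum_{\delta\in\mathcal A}w_\delta}.$$
With equal reliabilities this tends to $1/|\mathcal A|$. A Reiter extension $E$ comes from exactly one accepted set, namely $\{i:\neg b_i\notin E\}$, and (b) follows. ∎

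### Example Continued

Here $\{1\}$ is accepted, $\{1,2\}$ is refuted and $\{2\}$ is neither. So $\mathrm{Bel}(u)=\alpha_{\{1\}}$, which tends to 1 whatever the other reliabilities do.

The example also explains the copies of $W$. Suppose one collection of sources, applied just to the given facts, were exact both for $W=\emptyset$ and for $W=\{u\vee v\}$. With the second facts, some maximal consistent $\sigma$ gives the extension $\mathrm{Th}(\neg u\wedge v)$. With no facts $\sigma$ is still consistent, so it lies in a maximal consistent $\tau$, which gives $\mathrm{Th}(u)$. Adding the fact $u\vee v$ does not change $K'_\tau$. Hence $\tau=\sigma$ by maximality, and $\sigma$ gives $\mathrm{Th}(u)$ with the second facts too, a contradiction.

#### 3.3.3 M-extensions

Wilson's own notion can also be represented exactly, with somewhat more sources.

Let $U$ be consistent. A *test* of whether $U\vdash\varphi$ has its own copy of the language, the facts $U^*$, new atoms $\mathit{yes}$ and $\mathit{no}$, the certain rule $\varphi^*/\mathit{yes}$, and one source asserting $\top/(\neg\varphi^*\wedge\mathit{no})$. Call this source *sound* if $U\nvdash\varphi$. An unsound source is inconsistent by itself. Any set of sound sources is consistent and yields only correct answers, and the set of all sound sources yields every answer.

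**Theorem 3:** There is a system of $(3m+1)2^m$ sources, with rules computed from $D$ alone, that is exact for M-extensions.

*Proof:* Include $W$ among the facts. Test whether $W\vdash\bigwedge_{j\in F}c_j\to\varphi$, for each $F\subseteq[m]$ and each of the $3m$ formulae $\varphi=a_i,\neg b_i,c_i$. The answers determine which sets are grounded and successful and which inclusions $T_F\subseteq T_G$ hold. They therefore determine which $T_F$ are M-extensions.

For each $F\subseteq[m]$ add a *choice* source asserting $\top/v_F$, with certain rules $v_F\wedge v_G/\bot$ for $F\ne G$. For each $F$, and each conjunction $\lambda$ of one answer atom from every test, add the certain rule
$$v_F\wedge\lambda\Big/\bigwedge_{i\in F'}c_i .$$
Here $F'=F$ if $\lambda$ says that $T_F$ is an M-extension. Otherwise $F'$ is the first set of which $\lambda$ says this, and the rule is omitted if there is none.

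A set of sources is consistent just when it contains no unsound test source and at most one choice source. Indeed, at most one of the displayed rules then fires, and it produces an M-extension. So the maximal consistent sets consist of all sound test sources and any one choice source. Each gives an M-extension, and every M-extension occurs. ∎

## 4. The Number of Sources Needed

The lower bound does not depend on the format of our sources. An *effective representation* is any algorithm which, given a finite first order default theory, returns a number $N$ and a program enumerating logically closed sets $K_\sigma\subseteq L$, $\sigma\subseteq[N]$, with $K_\emptyset$ consistent. Belief and B-extensions are defined as before. Theorems 2 and 3 provide effective representations.

**Theorem 4:** Suppose an effective representation is exact on every finite normal theory with consistent facts and a unique extension. Then for every $m\ge1$ there is such a theory, with $m$ defaults, Horn facts and $O(m)$ symbols in all, on which it uses at least $2^m-1$ sources.

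The proof adapts the mind-change method behind the difference hierarchy [Ershov, 68] and the comparison of sequential with parallel queries to the halting problem [Beigel et al., 89]. We show that $m$ normal defaults can carry out a binary search, whereas $N$ sources allow only $N$ retractions.

### 4.1 Binary Search by Normal Defaults

Represent numbers by unary numerals, and binary strings by terms built from a constant $\varepsilon$ and two unary functions, written $x0$ and $x1$. For a string $s$ of length less than $m$, let $t(s)$ be the number whose $m$ binary digits are $s10\dots0$.

Every recursively enumerable relation on such terms can be defined by finitely many definite clauses [Tärnlund, 77]. So there is a fixed finite set $\Pi$ of definite clauses such that, for $|s|<m$, $\Pi\vdash H(e,m,s)$ if and only if program $e$, run on input $m$, prints at least $t(s)$ marks.

Take new predicates $G,U_0,\dots,U_m$ and new atoms $a_i,c_i$. The theory $\Delta_{e,m}$ has the defaults $a_i:c_i/c_i$, $i\in[m]$. Its facts, universally closed, are $\Pi$, the clauses $H(e,m,x)\to G(x)$ and $U_0(\varepsilon)$, and, for $i\in[m]$,
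$$\begin{aligned}U_{i-1}(x)&\to a_i,&\qquad U_{i-1}(x)\wedge c_i&\to U_i(x0),\\ U_{i-1}(x)\wedge G(x)&\to\neg c_i,& U_{i-1}(x)\wedge G(x)&\to U_i(x1).\end{aligned}$$
For fixed $e$ it has $O(m)$ symbols.

For $0\le k<2^m$, let $Z(k)\subseteq[m]$ be the positions, counted from the left, of the zeros in the $m$-digit expansion of $k$. Put $p_k=\bigwedge_{i\in Z(k)}c_i$.

**Lemma 5:** Let $n$ be the smaller of $2^m-1$ and the number of marks printed by $e$ on input $m$. Then $\Delta_{e,m}$ has consistent facts and a unique extension $E$. Moreover $p_n\in E$, and $p_k\notin E$ for all $k<n$.

*Proof:* Let $s_i$ be the first $i$ digits of $n$, and let $Z=Z(n)$. The definite clauses yield $G(s_{i-1})$ just when $n\ge t(s_{i-1})$, that is, when $i\notin Z$.

Let $F$ be an initial segment of $Z$. Let $\ell$ be the least member of $Z\setminus F$, or $m+1$ if $F=Z$. Consider the least Herbrand model of the definite clauses together with $\{c_i:i\in F\}$. By induction on $i$, the predicate $U_i$ holds of $s_i$ alone when $i<\ell$, and of nothing when $i\ge\ell$. So $U_{i-1}(x)\wedge G(x)$ can hold only for $i\notin Z$, and the model also satisfies the clauses concluding $\neg c_i$.

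Thus $T_F$ is consistent and $F$ is successful. Also $a_i\in T_F$ just when $i\le\ell$, and $\neg c_i\in T_F$ for every $i<\ell$ outside $F$. Therefore the only default that can be appended to $F$, keeping it grounded and successful, is $\ell$, if $\ell\le m$.

By induction the grounded successful sets are the initial segments of $Z$. So the unique extension is $E=T_Z$. It contains $c_i$ for $i\in Z$ and $\neg c_i$ for $i\notin Z$. If $k<n$, the first position at which $k$ and $n$ differ lies in $Z(k)\setminus Z$, so $p_k\notin E$. ∎

### 4.2 Proof of Theorem 4

By Kleene's recursion theorem there is a program $e$ which behaves as follows on input $m$.

(i) It constructs $\Delta_{e,m}$ and applies the representation, obtaining $N$ and the enumerations of the $K_\sigma$. If $N\ge2^m-1$ it stops.

(ii) Otherwise it performs rounds $k=0,1,\dots,N$ in turn. In round $k$ it waits until $p_k$ has appeared in $K_\sigma$ for every $\sigma$ of size $N-k$, and then prints a mark.

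Whatever $e$ does, Lemma 5 shows that $\Delta_{e,m}$ is one of the theories on which the representation is exact. Let $E$ be its extension, and suppose that $N<2^m-1$. The number $n$ of marks printed is then at most $N+1\le2^m-1$, so it is the number $n$ of Lemma 5.

Let $r$ be the largest size of a consistent set. Every consistent $\sigma$ of size $r$ is maximal, so $K_\sigma=E$ by Lemma 1.

If $N-r<n$ then round $N-r$ was completed. This gives $p_{N-r}\in E$, contrary to Lemma 5.

If $n\le N-r$ then round $n$ is begun and never completed. But every $\sigma$ of size $N-n\ge r$ is either inconsistent, so that $K_\sigma=L$, or consistent of size $r$, so that $K_\sigma=E$. In both cases $p_n\in K_\sigma$. There are finitely many such $\sigma$, so round $n$ is completed after all.

Both cases are impossible, so $N\ge2^m-1$. ∎

Since these theories are normal, the bound applies to all three kinds of extension. For Reiter and modified extensions it matches Theorem 2 for every $m$.

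## 5. Propositional Default Theories

For finite propositional theories the extensions can be computed, so the question becomes one of running time. A *polynomial representation* is a polynomial-time algorithm that takes such a theory and writes out the facts and rules of a propositional source system. Let $\mathsf P^{\mathsf{NP}}_\parallel$ be the class of problems solvable in polynomial time with one round of parallel NP queries, so that $\mathsf P^{\mathsf{NP}}_\parallel\subseteq\mathsf P^{\mathsf{NP}}\subseteq\mathsf{NP}^{\mathsf{NP}}$.

Under a complexity assumption, [Liberatore, 04] excludes polynomial-time faithful translations of Reiter's logic into logics such as normal default logic and Łukaszewicz's. Source systems meet an obstacle already with those two logics, and in each case the obstacle can be identified exactly.

**Theorem 5:** Consider finite propositional theories with consistent facts.

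(a) Some polynomial representation is exact for modified extensions on all theories if and only if $\mathsf P^{\mathsf{NP}}=\mathsf P^{\mathsf{NP}}_\parallel$. The same equivalence holds if exactness is required only on normal theories.

(b) Some polynomial representation is exact for Reiter extensions on all theories that have one if and only if $\mathsf{NP}^{\mathsf{NP}}=\mathsf P^{\mathsf{NP}}_\parallel$.

*Proof of necessity:* The condition $p\notin\mathrm{Th}^J(U)$ is in NP. It holds just when there is $J'\subseteq J$ such that neither $p$ nor any premise of a rule in $J\setminus J'$ follows from $U$ and the conclusions of $J'$.

So for each $k\le N$ we can ask an NP oracle whether a consistent set of size $k$ exists. In the same round we ask a second question for each $k$, described below. We use its answer only at $k=r$, the largest size of a consistent set.

(a) It is $\mathsf P^{\mathsf{NP}}$-complete to decide whether $\varphi(x_1,\dots,x_n)$ is satisfiable with $x_n$ true in its lexicographically greatest model [Krentel, 88]. By disjoining $\bigwedge_i\neg x_i$ we may assume $\varphi$ satisfiable. Take $W=\{\varphi\}$, new atoms $u_1,\dots,u_n$, $u_0=\top$, and the normal defaults
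$$\frac{u_{i-1}:x_i\wedge u_i}{x_i\wedge u_i},\qquad\frac{u_{i-1}\wedge\neg x_i:u_i}{u_i}\qquad(i\in[n]).$$
The pairs become available in order. Exactly one member of each pair can be applied: the first if $x_i$ is consistent with the conclusions so far, and the second otherwise. So there is a unique extension $E$, and it describes the greatest model.

The second question is whether some $\sigma$ of size $k$ has $x_n\notin K_\sigma$. At $k=r$ the answer is no just when $x_n\in E$. Hence Krentel's problem is in $\mathsf P^{\mathsf{NP}}_\parallel$.

(b) The truth of $\exists X\forall Y\,\psi$ is $\mathsf{NP}^{\mathsf{NP}}$-complete. Following [Gottlob, 92], take no facts, the defaults $\top:x/x$ and $\top:\neg x/\neg x$ for $x\in X$, and $\top:\neg\psi/\bot$. The extensions are the theories $\mathrm{Th}(\xi)$ where $\xi$ is a complete conjunction of literals over $X$ with $\xi\vdash\psi$.

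If the algorithm fails to produce a system with a consistent set within its time bound, the formula is false. Otherwise the second question is whether there are $\sigma$ of size $k$ and a complete conjunction $\xi$ with $\neg\xi\notin K_\sigma$ and $\xi\nvdash\psi$.

If the formula is true, every consistent $\sigma$ of size $r$ gives an extension, so the answer at $k=r$ is no. If it is false, no $\xi$ entails $\psi$, while any consistent $K_\sigma$ is compatible with some $\xi$, so the answer is yes. Hence the problem is in $\mathsf P^{\mathsf{NP}}_\parallel$.

*Proof of sufficiency:* We first select $F_0\subseteq[m]$ such that $T_{F_0}$ is an extension whenever there is one.

For (a), build $F_0$ by repeatedly adding the least default that keeps it grounded and successful. Membership of $F_0$ is then in $\mathsf P^{\mathsf{NP}}$.

For (b), let $F_0=A(\gamma)$ for the lexicographically first accepted $\gamma$, or $F_0=\emptyset$ if there is none. Membership is then in the polynomial hierarchy. Under the hypothesis this collapses to $\mathsf P^{\mathsf{NP}}_\parallel$, since that class is closed under complement.

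In both cases, therefore, we can compute in polynomial time a list of formulae, and a circuit that finds $F_0$ when told which of them are valid. Start from the system of Theorem 1 and add the following.

- A test, with $U=\emptyset$, for each listed formula.
- Two new atoms for each gate, one for each truth value, and a certain rule for each line of the gate's truth table. The inputs are the answer atoms of the tests. Let $h_i$ be the atom reporting $i\in F_0$.
- One source $z$, asserting $\mathit{ok}/\bot$ and $h_i/c_i$ for all $i$.

With only sound test sources present, $h_i$ can be derived only for $i\in F_0$. With all of them present it is derived for every $i\in F_0$.

Let $\sigma$ be a set of sources, and $\gamma$ its part among the original $m$. For $\sigma$ to be consistent, $\gamma$ must be unrefuted, its test sources must be sound, and $z$ must be absent if $\gamma$ is accepted. These conditions also suffice, because what is derived in $L$ is then either $\mathrm{Th}^\gamma(W)$ or a subset of $T_{F_0}$.

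A maximal consistent $\sigma$ therefore contains all sound test sources. If its part $\gamma$ is accepted, then $K_\sigma=\mathrm{Th}^\gamma(W)$. If not, then $z\in\sigma$ and $K_\sigma=T_{F_0}$. Both are extensions. Conversely, by Lemma 3, each accepted $\gamma$ together with the sound test sources is maximal consistent. By Lemma 1 the system is exact. ∎

## 6. Concluding Comments

For finitely many closed defaults and consistent facts, Reiter's extensions, when they exist, are exactly the limits of a computable combination of independent sources. One source per default is enough if the closure of the facts is tolerated as an extra limit. In first order logic, removing that one limit raises the worst-case number of sources to exactly $2^m-1$.

For M-extensions we have only placed the corresponding number between $2^m-1$ and $(3m+1)2^m$, and its exact value remains open. Our lower bounds also rely on the reliabilities being allowed to approach 1 at equal rates. It would be interesting to know how many sources are needed when the rates must respect given priorities.

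## References

Beigel, R., Gasarch, W. and Hay, L., 89, Bounded query classes and the difference hierarchy, *Archive for Mathematical Logic* 29.

Benferhat, S., Saffiotti, A. and Smets, P., 00, Belief functions and default reasoning, *Artificial Intelligence* 122.

Berzati, D., Anrig, B. and Kohlas, J., 02, Embedding default logic in propositional argumentation systems, arXiv:cs/0207065.

Dupin de Saint-Cyr, F., Lang, J. and Schiex, T., 94, Penalty logic and its link with Dempster-Shafer theory, *Proc. UAI*.

Ershov, Yu. L., 68, A hierarchy of sets I, *Algebra and Logic* 7.

Gottlob, G., 92, Complexity results for nonmonotonic logics, *Journal of Logic and Computation* 2.

Krentel, M., 88, The complexity of optimization problems, *Journal of Computer and System Sciences* 36.

Lang, J., 94, Syntax-based default reasoning as probabilistic model-based diagnosis, *Proc. UAI*.

Lee, J. and Wang, Y., 16, Weighted rules under the stable model semantics, *Proc. KR*.

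Liberatore, P., 04, Where fail-safe default logics fail, arXiv:cs/0403032.

Liberatore, P., 07, Bijective faithful translations among default logics, arXiv:0707.3781.

Łukaszewicz, W., 88, Considerations on default logic: an alternative approach, *Computational Intelligence* 4.

Makinson, D., 89, General theory of cumulative inference, in *Non-Monotonic Reasoning*, LNCS 346.

Reiter, R., 80, A logic for default reasoning, *Artificial Intelligence* 13.

Tärnlund, S.-Å., 77, Horn clause computability, *BIT* 17.

Wilson, N., 90, Rules, belief functions and default logic, *Proc. UAI*; arXiv:1304.1134.

Wilson, N., 93, Default logic and Dempster-Shafer theory, *Proc. ECSQARU*, 372–379.
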